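# The Game Trees on Which Backwards Induction Is Generically Stable under the Replicator Dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the replicator dynamic in finite $N$-player games of perfect information without chance moves or payoff ties. Fix a tree and its backwards induction path. The backwards induction component is interior asymptotically stable for generic payoffs if and only if a player who leaves the path meets at most one further decision of another player, and every such decision is between two actions. The length of the game plays no role. When there is at most one such decision, with any number of actions, we determine all preference orderings under which stability holds generically. For Centipede Games of any length, and for games in which each player has one decision node, we give a payoff condition that is generically necessary and sufficient.

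Keywords: backwards induction, replicator dynamic, interior asymptotic stability, Centipede Game, copositive matrix.

JEL classification numbers: C72, C73.

## 1 Introduction

While a population follows the backwards induction path, nothing selects among its choices off that path. These choices can drift until some deviation breaks even. A few deviators then expose them to selection. If selection makes the deviation less profitable, the deviators disappear again. If it makes the deviation more profitable, the population is carried away. We ask which games behave in the first way.

Cressman and Schlag (1995, 1998) posed this question for the replicator dynamic on the normal form. For two-player games without ties, they showed that interior trajectories converge to Nash equilibria. They also showed that the Nash component $G^*$ containing the subgame perfect equilibrium is the only component that can be interior asymptotically stable. Their stability theorem (1995, Theorem 5) states that $G^*$ has this property when two players alternate, each node has two actions, and the game has length three. They exhibited a Centipede Game of length four in which $G^*$ is unstable, and conjectured (1995, Remark 2) that stability holds whenever no player moves twice off the backwards induction path. The revised version of their paper likewise confines its positive result to two players, two actions per node and at most three consecutive decisions.

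We replace these hypotheses by a necessary and sufficient one. Throughout, games are finite, have any number of players, and have perfect information, no chance moves and no payoff ties. Once a player has left the backwards induction path, call each subsequent decision node of another player a *response node*.

Our main result, Theorem 2, fixes the tree and the path. It states that $G^*$ is interior asymptotically stable for generic payoffs if and only if no path contains two response nodes and every response node has two actions. The path may be arbitrarily long, and the deviating player may move any number of times. In particular, the conjecture holds generically for two players when responses are binary. For every other tree and path, an open set of payoffs makes $G^*$ unstable.

On those other trees the payoffs matter, and we treat two classes exactly. Theorem 3 covers games with at most one response node on each path, which include all two-player games in the conjecture. It lists the preference orderings for which stability holds under generic payoffs. Theorem 4 gives a generically exact payoff criterion for a class containing all Centipede Games and all games in which each player has one decision node. For two-player Centipede Games the criterion is a finite list of linear programs. All three theorems rest on Theorem 1, which gives a sufficient condition for stability and a sufficient condition for instability on an arbitrary tree.

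Several ingredients come from earlier work. The notion of a toughest entrant is due to Schlag (1993), and Cressman and Schlag obtain their counterexamples from a single such entrant. The main difficulty here is the interaction of many entrants. A pure strategy prescribes choices at several nodes, so selection at one node changes behaviour at the others; Cressman (2003) treats this linkage at length. Our use of time integrals of frequencies, symmetrizing weights and weighted sums of logarithms follows classical methods for Lotka–Volterra equations (see Hofbauer and Sigmund, 1988). Our matrix conditions are variants of copositivity and semimonotonicity (Cottle, Pang and Stone, 1992). Other dynamics have been studied on the same games: Nöldeke and Samuelson (1993) and Hart (2002) consider stochastic models with mutation, and Xu (2016) proves convergence of best-response dynamics.

Section 2 sets up the model and Section 3 proves the general test. Sections 4, 5 and 6 contain Theorems 2, 3 and 4. Section 7 gives counterexamples and Section 8 says what remains open. Appendix A holds two deferred proofs, and Appendix B expands the dynamic near $G^*$.

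## 2 Entrants and the Deterrence Matrix

Let $\Gamma$ be a finite $N$-player game of perfect information without chance moves, with at least two actions at each decision node. Player $i$ receives $u_i(z)$ at the terminal node $z$. We assume *no ties*: each $u_i$ is injective. Backwards induction then selects one terminal node $z^*$. A statement holds for *generic* payoffs in a given open set if it holds outside a semialgebraic subset with empty interior. The closure of such a subset has measure zero.

Let $\Delta$ be the set of mixed strategy profiles of the normal form. For a pure strategy $s$ of player $i=i(s)$, the replicator dynamic (Taylor, 1979) is

$$\dot\sigma_i(s)=\sigma_i(s)\,g_s(\sigma),\qquad g_s(\sigma)=u_i(s,\sigma_{-i})-u_i(\sigma).\tag{1}$$

Time is denoted by $\tau$, and $|\cdot|$ is the sum of the absolute values of the coordinates.

**Definition 1** *A closed set $G$ of rest points is* stable *if every neighborhood of $G$ contains all forward trajectories that start sufficiently close to $G$. It is* interior asymptotically stable *if, in addition, all interior trajectories that start sufficiently close to $G$ converge to $G$.*

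Let $G^*$ be the set of Nash equilibria that lead to $z^*$ with probability one. It is the Nash component of the subgame perfect equilibrium (see Appendix A).

**Definition 2** *A* branch *is the subgame, possibly a single terminal node, that follows an action leaving the path to $z^*$. The player who takes this action is the* deviator *of the branch. The decision nodes of other players in the branch are* response nodes.

A pure strategy is an *incumbent* if it follows the path to $z^*$ at all of its owner's nodes on that path. Otherwise it is an *entrant*. Write $x_s$ for the frequency of the entrant $s$, and $x$ for the vector of these frequencies over all players. The face $F=\{x=0\}$ consists of rest points, and

$$G^*=\{\sigma\in F: g_s(\sigma)\le 0\text{ for every entrant }s\}.$$

Against incumbents, each entrant leads play into one definite branch.

Fix $\sigma\in F$, an entrant $s$ and a player $j\neq i(s)$. For an incumbent $r$ of player $j$, let $u_k(s,r)$ be the payoff of player $k$ when $s$ and $r$ are used and everyone else follows $\sigma$. We regard $u_k(s,\cdot)$ as a random variable under $\sigma_j$.

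**Definition 3** *The* toughest entrants *at $\sigma\in G^*$ are the entrants $s$ with $g_s(\sigma)=0$. They form the set $T(\sigma)$. The* deterrence matrix *$A(\sigma)$ has entries*

$$A_{st}(\sigma)=-\sum_{j\ne i(s),\,i(t)}\operatorname{Cov}_{\sigma_j}\big(u_{i(s)}(s,\cdot),\,u_j(t,\cdot)\big),\qquad s,t\in T(\sigma).\tag{2}$$

The next lemma shows that $A_{st}$ is the rate at which the presence of $t$ lowers the growth rate of $s$.

**Lemma 1** *Let $\bar\sigma\in G^*$, $T=T(\bar\sigma)$ and $A=A(\bar\sigma)$. There are $K,\kappa>0$ such that, for every $\varepsilon>0$, the following hold on some closed ball $U\subset\Delta$ about $\bar\sigma$:*

*(a) $|\dot\sigma|\le K|x|$;*

*(b) $g_t\le-\kappa$ for every entrant $t\notin T$;*

*(c) $\big|\dot g_s+\sum_{t\in T}A_{st}x_t\big|\le\varepsilon\sum_{t\in T}x_t+K\sum_{t\notin T}x_t$ for every $s\in T$.*

**Proof.** See Appendix B.

## 3 A Test for Stability

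**Definition 4** *A square matrix $A$ is* damping *if there are weights $w_s>0$ such that the symmetric matrix*

$$S_{st}=\min\{w_sA_{st},\,w_tA_{ts}\}$$

*satisfies $X\cdot SX>0$ for all nonzero $X\ge0$. The empty matrix is damping. The matrix $A$ is* amplifying *if there are a nonempty set $J$ of indices and weights $w_s>0$ such that $\sum_{s\in J}w_sA_{st}<0$ for every $t\in J$.*

In particular, a matrix with a negative diagonal entry is amplifying.

**Theorem 1** *(i) If $A(\sigma)$ is damping for every $\sigma\in G^*$, then $G^*$ is interior asymptotically stable and each of its points is stable. Moreover, there is a constant $C$ such that every trajectory starting at a sufficiently small distance $d$ from $G^*$ has total length at most $C\sqrt d$.*

*(ii) If $A(\sigma)$ is amplifying for some $\sigma\in G^*$, then $G^*$ is not stable.*

**Proof.** (i) Fix $\bar\sigma\in G^*$, with its $T$, $A$, $w$ and $S$. Choose $c>0$ with $X\cdot SX\ge2c|X|^2$ for all $X\ge0$. Apply Lemma 1 with $\varepsilon$ so small that $\varepsilon w_s\le c$ for all $s$. Consider a trajectory starting in $U$ at distance $d\le1$ from $G^*$, for as long as it stays in $U$. Below, $C$ denotes constants independent of the trajectory and of time.

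On $G^*$ we have $x=0$ and $g_s\le0$, so initially $|x|\le d$ and $g_s\le Cd$. By (b), the time integral of $\sum_{t\notin T}x_t$ is at most $Cd$. For $s\in T$ put $X_s(\tau)=\int_0^\tau x_s$. Integrating (c) gives

$$g_s\le Cd-(AX)_s+\varepsilon|X|.$$

Multiply by $w_sx_s$ and sum over $T$. Since $w_sA_{st}\ge S_{st}$ and $X,\dot X\ge0$,

$$\frac{d}{d\tau}\sum_{s\in T}w_sx_s\le Cd\,|\dot X|-\dot X\cdot SX+c\,|\dot X|\,|X|.$$

The matrix $S$ is symmetric and $|\dot X|$ is the derivative of $|X|$. A second integration therefore yields

$$0\le\sum_{s\in T}w_sx_s\le Cd+Cd\,|X|-\tfrac12X\cdot SX+\tfrac c2|X|^2\le Cd+Cd\,|X|-\tfrac c2|X|^2 .$$

Hence $|X|\le C\sqrt d$. By (a), the trajectory covers a length of at most $C\sqrt d$ while in $U$.

If it starts close enough to $\bar\sigma$, it therefore never leaves $U$, and it converges. The limit lies in $F$ because $x$ is integrable. If the trajectory is interior, the limit also satisfies $g_s\le0$ for every entrant, since otherwise $x_s$ would grow without bound. So the limit lies in $G^*$. Finitely many of these neighborhoods cover the compact set $G^*$, and all assertions follow.

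(ii) Let $A(\bar\sigma)$ be amplifying, with $J$ and $w$ as in Definition 4. Put $\gamma=\sum_{s\in J}w_sg_s$, so that $\gamma\le0$ on $G^*$. Work on the invariant face where all entrants outside $J$ are absent. By Lemma 1 there are $c>0$ and a ball $U$ about $\bar\sigma$, of radius $\rho$ say, on which

$$\dot\gamma\ge c|x|,\qquad|\dot\sigma|\le K|x|.\tag{3}$$

Fix $t\in J$. Move $\bar\sigma$ in the direction whose coordinates are $\bar\sigma_j(r)\,[u_j(t,r)-\mathbb E\,u_j(t,\cdot)]$ for the incumbents $r$ of each $j\ne i(t)$, and zero otherwise. Small steps stay in $F$, and the derivative of $\gamma$ in this direction is $-\sum_{s\in J}w_sA_{st}>0$. Adding very small amounts of the entrants in $J$, we obtain initial points arbitrarily close to $\bar\sigma$ with $\gamma>0$ and with $x_s>0$ for all $s\in J$.

While such a trajectory stays in $U$,

$$\frac{d}{d\tau}\sum_{s\in J}w_s\ln x_s=\gamma\ge\gamma(0)>0.$$

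The sum on the left is never positive, so the trajectory leaves $U$. If it started within $\rho/2$ of $\bar\sigma$, it has by then covered a length of at least $\rho/2$, and (3) gives $\gamma\ge c\rho/(2K)$. This bound is independent of the initial point, so $G^*$ is not stable. By continuous dependence on initial conditions, interior trajectories exhibit the instability as well. ∎

We shall recognize damping matrices as follows.

**Lemma 2** *(a) A block diagonal matrix with damping blocks is damping. A damping matrix remains so when an index is repeated, that is, when a row and the corresponding column are duplicated.*

*(b) A matrix with positive diagonal and nonnegative entries below the diagonal is damping.*

*(c) A $2\times2$ matrix with positive diagonal and positive determinant is damping.*

**Proof.** (a) The quadratic forms of the blocks add. If the copies of an index receive equal weights, the form depends only on the sum of their coordinates.

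(b) Number the indices $1,2,\dots$, take $w_s=R^s$ with $R>1$, and put $Y_s=\sqrt{w_s}X_s$. Let $L=\max|A_{st}|$. For $s<t$ we have $S_{st}\ge-Lw_s$, and so

$$X\cdot SX\ge\sum_sA_{ss}Y_s^2-2LR^{-1/2}\sum_{s<t}Y_sY_t.$$

The right side is positive definite for large $R$.

(c) If an off-diagonal entry is nonnegative, apply (b), reordering if necessary. Otherwise the weights $(|A_{21}|,|A_{12}|)$ make $(w_sA_{st})$ symmetric and positive definite. ∎

## 4 Trees That Guarantee Stability

**Theorem 2** *Fix a finite tree with its assignment of nodes to players, and a terminal node $z^*$. Consider the payoffs without ties whose backwards induction outcome is $z^*$. The following are equivalent.*

*(i) $G^*$ is interior asymptotically stable for generic such payoffs.*

*(ii) No path contains two response nodes, and every response node has two actions.*

*Under (ii), all conclusions of Theorem 1(i) hold generically. If (ii) fails, there are strict preference orderings with backwards induction outcome $z^*$ such that $G^*$ is unstable for all payoffs representing them.*

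For the proof we first compute $A$ in *one-response games*, those in which no path contains two response nodes. Let $v$ be a response node of player $j$ in a branch with deviator $i$. After an action $a$ at $v$, only $i$ moves. Let $z(v,a)$ be the best terminal node for $i$ that follows $a$. Define the deviator's *gain* and the responder's *loss* by

$$f_v(a)=u_i(z(v,a))-u_i(z^*),\qquad h_v(a)=-u_j(z(v,a)).$$

Both functions are injective, and $f_v$ is never zero. We regard them as random variables under $\sigma_j$.

The subgame perfect action at $v$ minimizes $h_v$. Its gain is negative, because $i$ could steer play from the backwards induction path to $v$ and chooses not to. Call $v$ *live* if some action at $v$ has positive gain, and *tight* at $\sigma$ if $\mathbb Ef_v=0$. Tight nodes are live.

**Lemma 3** *In a one-response game, $\sigma\in F$ belongs to $G^*$ if and only if $\mathbb Ef_v\le0$ at every response node. For $\sigma\in G^*$, the matrix $A(\sigma)$ is, up to repeated indices, block diagonal with one block for each player. This block is indexed by the player's tight response nodes and has entries*

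$$A_{vv'}=\operatorname{Cov}(f_v,h_{v'})=\mathbb E[f_vh_{v'}].$$

**Proof.** An entrant of player $i$ that meets no response node earns less than $u_i(z^*)$, by backwards induction. Any other entrant meets exactly one response node $v$ and earns at most $u_i(z^*)+\mathbb Ef_v$. Equality holds if and only if it continues to $z(v,a)$ after every action $a$ of positive probability. Each $v$ has such an entrant. This proves the first assertion and identifies the toughest entrants.

If $s$ and $t$ are toughest entrants meeting $v$ and $v'$, the term of player $j$ in (2) vanishes unless $j$ owns both nodes. In that case it contributes $\operatorname{Cov}(f_v,h_{v'})$. ∎

**Proof of Theorem 2.** Assume (ii). At a live node $v$, let $B_v$ be the indicator of the action with positive gain. The responder prefers the other action, so

$$f_v=\alpha_v(B_v-\lambda_v),\qquad h_v=\theta_vf_v+\text{constant},\tag{4}$$

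with $\alpha_v,\theta_v>0$ and $0<\lambda_v<1$. Take $\sigma\in G^*$ and a block of $A(\sigma)$, indexed by $V$. The weights $w_v=\theta_v$ make it symmetric, and

$$X\cdot SX=\mathbb E\Big(\sum_{v\in V}X_v\theta_vf_v\Big)^2.$$

Suppose this vanishes for some $X\ne0$. Then the values taken by $(B_v)_{v\in V}$ with positive probability lie in a hyperplane. Their affine hull contains their mean, which is $(\lambda_v)_{v\in V}$ by tightness. So $(\lambda_v)_{v\in V}$ lies in a proper affine subspace of $\mathbb R^V$ spanned by points of $\{0,1\}^V$.

There are finitely many sets $V$ and finitely many such subspaces. The $\lambda_v$ can be varied independently, since different response nodes are followed by different terminal nodes. For generic payoffs, therefore, every block is damping at every point of $G^*$. Lemma 2(a) and Theorem 1(i) apply.

Now suppose (ii) fails, in a branch with deviator $i$. This branch contains terminal nodes $z_0,z_1,z_2$ with two properties. The path to $z_0$ leaves the other two at a response node $v$. The paths to $z_1$ and $z_2$ part at a response node equal to or following $v$. Take any payoffs that rank

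$$z_1\succ z^*\succ z_2\succ z_0\ \text{ for }i,\qquad z^*\succ z_2\succ z_1\succ z_0\ \text{ for every other player},$$

with all remaining terminal nodes below these four. Backwards induction yields $z_2$ in the branch, and hence $z^*$ in the game.

Let all players follow the paths to $z^*$, $z_0$ and $z_1$. At $v$, let its owner $j$ move towards $z_0$ with the probability $p\in(0,1)$ given by $pu_i(z_0)+(1-p)u_i(z_1)=u_i(z^*)$. All other choices are pure. Every player other than $i$ receives the best possible payoff. The best entrant $s$ of player $i$ enters the branch and follows the paths to $z_0$ and $z_1$, and it breaks even. So this profile lies in $G^*$, and

$$A_{ss}=-p(1-p)\,[u_i(z_1)-u_i(z_0)]\,[u_j(z_1)-u_j(z_0)]<0.$$

By Theorem 1(ii), $G^*$ is unstable on this open set of payoffs. ∎

**Remark 1** If (ii) holds and each player has at most one live node, the proof excludes no payoffs, since $\lambda_v\notin\{0,1\}$. The games of Cressman and Schlag (1995, Theorem 5) are of this kind, so their theorem is recovered for all payoffs without ties.

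## 5 Games with One Response

We now allow any number of actions at the response nodes of a one-response game. Call a live node *separated* if each action with positive gain has a larger loss than each action with negative gain. Call it *opposed* if $f_v$ and $h_v$ order its actions in the same way. A live node with two actions is opposed, and an opposed node is separated. These properties, like liveness, depend only on the preference orderings.

**Theorem 3** *Fix a tree and strict preference orderings that give a one-response game. Then $G^*$ is interior asymptotically stable for generic payoffs representing these orderings if and only if each player satisfies one of the following conditions:*

*(I) all of the player's live nodes have two actions;*

*(II) the player has exactly one live node, and it is separated;*

*(III) the player has exactly two live nodes, one with two actions and the other opposed.*

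*Otherwise $G^*$ is unstable for a nonempty open set of payoffs representing the orderings.*

**Proof.** For sufficiency we show that, generically, each block in Lemma 3 is damping at every point of $G^*$. Case (I) was treated in the proof of Theorem 2.

At a tight separated node, choose a number $h_0$ strictly between the losses of the actions with negative gain and those of the actions with positive gain. Then $A_{vv}=\mathbb E[f_v(h_v-h_0)]>0$. This settles (II), and also (III) unless both nodes are tight.

In that remaining case let $v$ be opposed and let $v'$ have two actions. Write $B=B_{v'}$. Every function of $B$ is affine in $B$, so (4) and the law of total covariance give

$$\begin{aligned}A_{vv}A_{v'v'}-A_{vv'}A_{v'v}&=\theta_{v'}\alpha_{v'}^2\big[\operatorname{Cov}(f_v,h_v)\operatorname{Var}B-\operatorname{Cov}(f_v,B)\operatorname{Cov}(h_v,B)\big]\\&=\theta_{v'}\alpha_{v'}^2\operatorname{Var}B\cdot\mathbb E\big[\operatorname{Cov}(f_v,h_v\mid B)\big].\end{aligned}$$

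Since $v$ is opposed, this is positive unless the action at $v$ is almost surely determined by $B$. In that event tightness gives $\lambda_{v'}f_v(a)+(1-\lambda_{v'})f_v(a')=0$ for two actions $a,a'$, which fails generically. Lemma 2(c) now applies.

Necessity is proved in Appendix A. ∎

## 6 Centipede Games and Other Serial Games

In the next class of games a deviation may meet many responses. Nevertheless it is enough to test one entrant at a time.

**Definition 5** *$\Gamma$ is* serial *if*

*(i) for each player, all of that player's response nodes lie on one path, and*

*(ii) in each branch, either the deviator has no decision node or all decision nodes lie on one path.*

Every game whose decision nodes lie on one path is serial. This includes Centipede Games with any number of players. Every game in which each player has one decision node is also serial. Put

$$m=\min\{A_{ss}(\sigma):\sigma\in G^*,\ s\in T(\sigma)\},$$

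with $m=+\infty$ if there is no such pair. Otherwise the minimum is attained, by compactness.

**Theorem 4** *In a serial game, $G^*$ is interior asymptotically stable if $m>0$ and unstable if $m<0$. For a given tree and backwards induction outcome, $m\ne0$ for generic payoffs.*

**Proof.** If $m<0$, apply Theorem 1(ii). Let $m>0$ and $\sigma\in G^*$. No player has response nodes in two branches, so $A(\sigma)$ is block diagonal with one block for each branch. If the deviator has no node in a branch, all entries of its block are equal and positive, and the block is damping.

Otherwise the decision nodes of the branch lie on one path. Let $i$ be the deviator. Order the toughest entrants of the branch by the first node at which they end the game, placing last those that never do. We claim that $A_{ts}=A_{ss}$ whenever $s$ comes before $t$. Lemma 2(b) then shows that the block is damping, and Theorem 1(i) applies.

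The claim is clear if neither entrant ends the game. So let $s$ end it at the node $v$. Fix $j\ne i$ and put $D(r)=u_i(t,r)-u_i(s,r)$ for the incumbents $r$ of $j$. Both entrants break even, so $\mathbb ED=0$. If $r$ ends the game before $v$, then $D(r)=0$. On all other $r$, the function $u_j(s,r)$ is constant. Hence $\operatorname{Cov}(D,u_j(s,\cdot))=0$. Summing over $j$ proves the claim.

For genericity, suppose $m=0$. At the terminal nodes of each branch, with deviator $i$, replace $u_j$ by $u_j-\varepsilon u_i$ for all $j\ne i$. For small $\varepsilon>0$ this changes neither $z^*$, nor $G^*$, nor the sets $T(\sigma)$. It raises $A_{ss}(\sigma)$ by

$$\varepsilon\sum_{j\ne i(s)}\operatorname{Var}_{\sigma_j}u_{i(s)}(s,\cdot).$$

This sum is positive. Indeed, $s$ breaks even without reaching $z^*$, so its play against $\sigma$ is random. Let $v$ be a last node, reached with positive probability, at which the action is random, and let $j$ own it. Take $r,r'$ in the support of $\sigma_j$ that allow $v$ to be reached and choose differently there. By Definition 5(i), they generate the same play unless $v$ is reached. When it is reached, they lead almost surely to two different fixed terminal nodes. Thus $u_{i(s)}(s,r)\ne u_{i(s)}(s,r')$.

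The perturbed game therefore has $m>0$. The set of payoffs with $m=0$ is semialgebraic by the Tarski–Seidenberg theorem, and we have shown that its interior is empty. ∎

Consider the two-player Centipede Game of length $n\ge2$. Player one moves at the odd nodes and player two at the even nodes. Stopping at node $k$ pays $(a_k,b_k)$, and $(a_{n+1},b_{n+1})$ is paid if nobody stops. The mover at node $k$ prefers outcome $k$ to outcome $k+1$, so $z^*$ is outcome $1$.

A *plan* is an odd $k$ with $3\le k\le n$, or $k=n+1$. It stands for the entrants that first stop at $k$, or never stop. Let $Q_k$ be the set of probability vectors $\mu$ on $\{l\text{ even}:l<k\}\cup\{k\}$ such that

$$\sum_l\mu_l(a_l-a_1)=0,\qquad\sum_{l>k'}\mu_l(a_l-a_{k'})\ge0\quad\text{for every plan }k'<k.$$

**Corollary 1** *In a two-player Centipede Game without ties, let $M$ be the maximum of $\sum_l\mu_l(a_l-a_1)b_l$ over all plans $k$ and all $\mu\in Q_k$, with $M=-\infty$ if every $Q_k$ is empty. Then $G^*$ is interior asymptotically stable if $M<0$ and unstable if $M>0$. Generically $M\ne0$.*

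**Proof.** Let plan $k$ be toughest at a point of $G^*$, and let $\mu$ be its outcome distribution. The plan breaks even and does at least as well as each earlier plan, so $\mu\in Q_k$.

Conversely, take $\mu\in Q_k$. Let player two first stop at the even node $l<k$ with probability $\mu_l$. With the remaining probability, let player two first stop at node $k+1$, or never if there is no such node. A later plan then only replaces $a_k$ by $a_{k+1}<a_k$. So we obtain a point of $G^*$ at which $k$ is toughest.

In both directions the diagonal entry is $-\operatorname{Cov}_\mu(a,b)=-\sum_l\mu_l(a_l-a_1)b_l$. Hence $m=-M$. ∎

## 7 Counterexamples

Theorem 2 already shows that the conjecture of Cressman and Schlag can fail at a single response node with three actions. We claim no novelty for that observation, since their revised paper assumes two actions per node. The following examples show that stability is not even determined by the preference orderings.

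**Example 1** *Two entrants, each harmless alone.* Player one either stays out and gets $0$, or moves to one of two nodes $v,v'$ of player two. There the game ends. Player one's possible payoffs are $-4,1,3$ at $v$ and $-6,2,4$ at $v'$. Player two's payoff is a decreasing function of player one's payoff $a$. Backwards induction prescribes staying out. Both nodes are opposed, so every diagonal entry of every deterrence matrix is positive.

Suppose player two receives $-a$. Then $A$ is a covariance matrix. It is damping unless both nodes are tight and $f_{v'}=-cf_v$ almost surely for some $c>0$. The value $-4$ would force $c\in\{\frac12,1\}$, and the value $-6$ would force $c\in\{2,6\}$. So $G^*$ is interior asymptotically stable.

Suppose instead that player two receives $-2^a$. Let $(f_v,f_{v'})$ equal $(-4,4)$, $(1,2)$ and $(3,-6)$ with probability $\frac13$ each. Both nodes are tight, and $\varphi=10f_v+7f_{v'}$ takes the values $-12,24,-12$. Thus

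$$\mathbb E[\varphi h_v]=4\left(-\tfrac1{16}+4-8\right)<0,\qquad\mathbb E[\varphi h_{v'}]=4\left(-16+8-\tfrac1{64}\right)<0.$$

The matrix is amplifying and $G^*$ is unstable, although the game is strictly competitive and has length two.

**Example 2** *Centipede Games of length four.* Plan $3$ can only contribute a negative value in Corollary 1, because $a_2<a_1$ and $b_3<b_2$. If $a_5<\max\{a_1,a_3\}$, then $Q_5$ is empty and $G^*$ is interior asymptotically stable.

Otherwise $Q_5$ is a segment. One endpoint is supported on $\{2,5\}$, and its value has the sign of $b_5-b_2$. If $a_3<a_1$, the other endpoint is supported on $\{4,5\}$ and has a negative value. If $a_3>a_1$, the other endpoint has $\mu_4:\mu_5=(a_5-a_3):(a_3-a_4)$, and its value has the sign of

$$(a_5-a_3)(a_4-a_1)(b_4-b_2)+(a_3-a_4)(a_5-a_1)(b_5-b_2).$$

The unstable example of Cressman and Schlag fails at the first endpoint. The second gives a different source of instability. For $a=(1,0,3,2,4)$ and $b=(-3,0,-1,\beta,-2)$ with $\beta>0$, the displayed expression is $\beta-6$. So $G^*$ is interior asymptotically stable for $\beta<6$ and unstable for $\beta>6$.

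## 8 Discussion

Whether a tree guarantees the stability of backwards induction for generic payoffs depends only on how a deviation can be answered. With one binary answer at a live node, the responder's loss is an increasing affine function of the deviator's gain. The deterrence matrix is then a rescaled covariance matrix, and generically no combination of entrants can reinforce itself. Any richer answer allows selection among responders to favour the deviator.

Two questions remain. First, we have not shown that the two conditions of Theorem 1 cover almost all payoffs on every tree. We therefore have no complete payoff criterion for arbitrary games. Second, our arguments do not decide stability on the exceptional sets of measure zero in Theorems 2 to 4, and these sets can contain games without ties.

## A Remaining Proofs

**Proof that $G^*$ is a Nash component.** As in Cressman and Schlag (1995, Lemma 1), each Nash equilibrium leads to a single terminal node. Otherwise, at a last reached node where play is random, the mover would be indifferent between two terminal nodes. So $G^*$ is open and closed in the set of equilibria.

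For connectedness, start from any point of $G^*$. Move each $\sigma_i$ along a segment to the product distribution of a realization-equivalent behaviour strategy. Next, working backwards through each branch, shift the choice at each response node to a fixed action that minimizes the deviator's maxmin continuation payoff. This never raises what the deviator can obtain. Finally, shift each deviator's own choices in the branch to fixed actions, which affects no equilibrium condition. These moves stay in $G^*$ and always end at the same point. ∎

**Proof of necessity in Theorem 3.** Let player $j$ satisfy none of (I), (II), (III). Take a set $V$ of live nodes of $j$ and a joint distribution of actions at these nodes with $\mathbb Ef_v=0$ for all $v\in V$. Complete it by the subgame perfect choices at all other nodes. By Lemma 3 this is a point of $G^*$. By Theorem 1(ii), it suffices to choose the payoffs, the distribution and weights $w_v>0$ so that

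$$\mathbb E[\varphi h_v]<0\quad\text{for all }v\in V,\qquad\text{where }\varphi=\sum_{v\in V}w_vf_v.\tag{5}$$

If a live node $v$ is not separated, it has actions $a,a'$ with $f_v(a)>0>f_v(a')$ and $h_v(a)<h_v(a')$. Mixing these two gives (5) with $V=\{v\}$, whatever payoffs represent the orderings.

So assume that all live nodes of $j$ are separated. Then $j$ has at least two live nodes, and one of them, $v$, has at least three actions. We use four observations.

1. The gains may be any numbers with the prescribed order and signs. They can be chosen independently of $j$'s payoffs, since $j$ is not the deviator at any of these nodes.

2. Condition (5) survives small changes in gains and losses. To restore $\mathbb Ef_v=0$, replace the action at $v$, with small probability, by an action in use whose gain has the required sign. Hence the payoffs we obtain fill an open set, and we may compute with limits of admissible gains.

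3. Condition (5) is unaffected by a positive affine rescaling of any one $h_v$. Give $j$'s $k$-th best terminal node the loss $L^k$ and let $L\to\infty$. On the actions in use, each rescaled $h_v$ tends to the indicator of the action worst for $j$. With losses $-L^{-k}$, it tends to minus the indicator of the action best for $j$. It suffices to verify (5) for either family of limits.

4. Reversing the signs of all gains and losses preserves separation, opposition and (5), and exchanges the two families of limits. We refer to this as symmetry.

*Case 1: $j$ has two further live nodes $v',v''$.* Choose three actions at $v$ with gains of both signs, and label them $1,2,3$ by increasing loss. By symmetry we may assume that two have positive gain. By separation these are $2$ and $3$. At each of $v'$ and $v''$ choose an action $+$ with positive gain and an action $-$ with negative gain. Let all positive gains tend to $2$ and all negative gains to $-3$, and use the following distribution.

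| probability | $2/5$ | $1/5$ | $1/5$ | $1/5$ |
|---|---|---|---|---|
| action at $v$ | $1$ | $2$ | $2$ | $3$ |
| action at $v'$ | $+$ | $-$ | $+$ | $-$ |
| action at $v''$ | $+$ | $+$ | $-$ | $-$ |
| $\varphi=2f_v+f_{v'}+f_{v''}$ | $-2$ | $3$ | $3$ | $-2$ |

All three gains have mean zero. The worst actions for $j$ are $3$, $+$ and $+$. The expectations of $\varphi$ times their indicators are $-\frac25$, $-\frac15$ and $-\frac15$. This gives (5).

*Case 2: $j$ has exactly one further live node $v'$.* Choose actions $a_1,a_2,a_3$ at $v$, in order of increasing loss, with gains of both signs. Choose $b_1,b_2,b_3$ at $v'$ as follows.

- If $v'$ has at least three actions, take three distinct ones, in order of decreasing loss, with gains of both signs.
- If $v'$ has two actions, let $b_1$ have positive gain and $b_2=b_3$ negative gain. Since (III) fails, $v$ has two actions that $f_v$ and $h_v$ order differently. By separation their gains have the same sign, which by symmetry we take to be positive. Use them as $a_2,a_3$, so that $f_v(a_2)>f_v(a_3)>0$.

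Put $P_k=(f_v(a_k),f_{v'}(b_k))$. By separation, $P_1$ has signs $(-,+)$ and $P_3$ has signs $(+,-)$. Multiply all positive gains by a common factor so that

$$f_v(a_3)f_{v'}(b_1)=f_v(a_1)f_{v'}(b_3).$$

The origin then lies in the open segment $P_1P_3$. If $v'$ has two actions, $P_2$ lies strictly above the line through this segment. Otherwise a small change in $f_v(a_2)$ ensures that $P_2$ is off the line. Now change $f_v(a_3)$ slightly so that the origin falls on the same side of the line as $P_2$. It is then interior to the triangle $P_1P_2P_3$. Use its barycentric coordinates as the probabilities of the pairs $(a_k,b_k)$. Both gains have mean zero.

Let $w$ be a normal vector to $P_1P_3$ with positive coordinates. Then $\varphi$ has mean zero and takes a common value $\varphi_0$ at $k=1$ and $k=3$.

If $P_2$ is above the line, then $\varphi_0<0$. The worst actions $a_3$ and $b_1$ occur only at $k=3$ and $k=1$ respectively, so their indicators satisfy (5).

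If $P_2$ is below the line, then the $b_k$ are distinct and $\varphi_0>0$. The best actions $a_1$ and $b_3$ occur only at $k=1$ and $k=3$ respectively, so the negatives of their indicators satisfy (5). ∎

## B Expansion of the Replicator Dynamic near $G^*$

**Proof of Lemma 1.** Part (b) follows from continuity.

Near $\bar\sigma$, let $y_j$ be the distribution $\sigma_j$ conditioned on the incumbents. Then $y\in F$, and $(x,y)$ are smooth coordinates. By (1),

$$\dot x_t=x_tg_t,\qquad\dot y_j(r)=y_j(r)\,[u_j(r,\sigma_{-j})-u_j(y_j,\sigma_{-j})].$$

Every profile of incumbents leads to $z^*$, so the bracket vanishes at $x=0$. Expanding it by multilinearity gives

$$\dot y_j(r)=y_j(r)\sum_{t:\,i(t)\ne j}x_t\,[u_j(t,r)-\mathbb E\,u_j(t,\cdot)]+O(|x|^2),\tag{6}$$

where payoffs and expectations are taken at $y$. This proves (a).

Let $s$ be an entrant of player $i$. Then $g_s(0,y)=u_i(s,y_{-i})-u_i(z^*)$, and the $y$-derivatives of $g_s$ at $(x,y)$ differ from those at $(0,y)$ by $O(|x|)$. Since $\dot y=O(|x|)$, the chain rule and (6) give

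$$\begin{aligned}\dot g_s&=\sum_t\frac{\partial g_s}{\partial x_t}\,x_tg_t+\sum_{j\ne i}\sum_ru_i(s,r)\,\dot y_j(r)+O(|x|^2)\\&=\sum_tx_t\Big[\frac{\partial g_s}{\partial x_t}\,g_t-A_{st}(y)+O(|x|)\Big].\end{aligned}$$

Here $A_{st}(y)$ is given by formula (2), which is defined and continuous on $F$ for all pairs of entrants. Each bracket is bounded near $\bar\sigma$. For $t\in T$ it tends to $-A_{st}(\bar\sigma)$ as $\sigma\to\bar\sigma$, because $g_t(\bar\sigma)=0$. This proves (c). ∎
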